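# A Short Proof of the Competitive Ratio for Online Resource Provisioning with Short-Term Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Comden, Liu, and Yang proposed the algorithm CPA for spending a limited resource over $T$ time slots when the next $w$ system states are predicted exactly. Revenues are concave, nondecreasing and differentiable, they vanish at zero, and their slopes at zero differ by a factor of at most $\theta$. Their main theorem says that, for $T=Nw$, CPA($\pi$) respects the resource constraint and is $\pi$-competitive whenever $\pi\ge c\,(1+(N-1)(1-\theta^{-1/(N-1)}))$, where $c$ measures how far the revenues are from linear. The published argument uses eight lemmas and two auxiliary online algorithms. We prove the same theorem from one elementary identity, which writes the offline optimum as an integral over price levels. The new proof also avoids a step of the published one that fails as stated. We add a short proof of their companion theorem for i.i.d. states, under a symmetric tie-breaking rule that the original proof uses implicitly.

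**Additional Key Words and Phrases:** online resource provisioning, short-term predictions, competitive analysis, layer-cake representation

## 1 INTRODUCTION

A wireless sensor has to decide how much of its battery to spend on the current channel without knowing how good later channels will be. Similar decisions arise whenever a fixed budget is spent on opportunities that arrive over time. For concave revenues and no predictions, the CR-Pursuit algorithm of Lin et al. [7] is $c(1+\ln\theta)$-competitive.

Liu et al. [8] asked how much a prediction window helps. Their algorithm CPA divides the horizon into $N$ rounds of $w$ slots. In each round, it uses as little resource as possible to earn a $1/\pi$ fraction of the increase in the offline optimum. The revenue guarantee is therefore built in, and the difficulty is to show that the budget lasts.

The analysis in [8] replaces each round by $w$ copies of an averaged revenue function. It then compares CPA with a second algorithm, compares that algorithm with CR-Pursuit, imports two lemmas from [7], and solves a linear program through its KKT conditions. The goal of this article is *to bound the consumption of CPA directly*.

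Our contributions are as follows:

1. We give a self-contained proof of the main theorem of [8], with the same assumptions and the same constant (Section 4.2 and Appendix B). It needs no auxiliary online problem, no reduction between algorithms, and no duality.
2. We show that one of the lemmas imported in [8] fails for the averaged functions to which it is applied (Section 2). Our proof does not use it, so the theorem stands.
3. We shorten the proof of the other theorem of [8], on the algorithm CPS for i.i.d. states, and slightly improve its bound. This result assumes symmetric tie-breaking (Section 4.1 and Appendix A).

We begin with an example that shows which price should be attached to a round.

## 2 MOTIVATIONAL EXAMPLE

Take budget $\Delta=1$, two rounds of $w=2$ slots, and linear revenues with prices in $[1,2]$. Then $c=1$, $\theta=2$, and the theorem allows $\pi=3/2$. In the first round, one slot has price $2$ and accepts at most $1/4$ unit. The other has price $1$ and accepts at most $2$ units.

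The offline optimum after this round is $5/4$, so CPA must earn $5/6$. It fills the first slot and puts $1/3$ in the second, consuming $7/12$. Dividing its revenue by the best price of the round gives only $5/12$. Thus the best price does not control consumption.

The argument of [8] relies on that price. Its averaged revenue function for this round is $g(x)=\min\{2x,\,x+1/8\}$, whose slope at zero is $2$. In the first slot, CR-Pursuit as defined in [7] solves $g(x)=g(1)/\pi=3/4$ and uses $x=5/8$. Lemma 7 of [8], whose proof is omitted there, asserts that $x\le c\,g(x)/2=3/8$. The lemma fails because averaging a round does not preserve the constant $c$.

Our proof uses a *cutoff price* instead. This is the price of the last slot needed when a round is filled from its best slot downward.

## 3 PROBLEM FORMULATION

We use the model of [8].

### 3.1 System Model

**System States.** Slot $t\in\{1,\dots,T\}$ has a state $z_t\in Z=\{z(1),\dots,z(I)\}$.

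**Decisions and Resource Constraint.** The controller chooses $x_t\in[0,\delta_t]$, where $\delta_t=\delta_{z_t}>0$. The total available resource is $\Delta$.

**Revenue.** Slot $t$ earns $f_t(x_t)=R(x_t,z_t)$. Each $f_t$ is concave, nondecreasing and differentiable on $[0,\delta_t]$, with $f_t(0)=0$. Its *base price* $p(t)=f_t'(0)$ lies in $[m,M]$, where $m>0$. Define

$$
\theta=\frac Mm,\qquad c=\max_{z\in Z}\frac{\delta_z\,\partial_xR(0,z)}{R(\delta_z,z)} .
$$

By concavity, $c\ge1$ and

$$
f_t(x)\ \ge\ \frac{x}{\delta_t}f_t(\delta_t)\ \ge\ \frac{p(t)\,x}{c}\qquad(0\le x\le\delta_t). \tag{1}
$$

### 3.2 Online Optimization Problem

The offline optimum of the first $k$ slots is

$$
\eta^*(k)=\max\Big\{\sum_{t\le k}f_t(x_t)\ :\ 0\le x_t\le\delta_t,\ \sum_{t\le k}x_t\le\Delta\Big\}. \tag{P1}
$$

We set $\eta^*(0)=0$ and $\eta^*=\eta^*(T)$. At slot $t$, the controller knows the states up to $z_{t+w-1}$, where $w\le T$. Windows that pass the horizon wrap around, so that $z_{T+j}=z_j$.

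An algorithm is *feasible* if it consumes at most $\Delta$ on every state sequence. It is *$\pi$-competitive* if the worst-case ratio of $\eta^*$ to its revenue is $\pi$.

### 3.3 System Environments

In the *stationary environment*, the states are i.i.d. with $\Pr(z_t=z(i))=\nu_i$. We discard states of probability zero and write $\nu_{\min}=\min_i\nu_i$. In the *arbitrarily determined environment*, every state sequence is allowed.

## 4 ONLINE ALGORITHMS

Both algorithms are from [8], and the theorems keep the numbers they have there.

### 4.1 Systems with Stationary States

At slot $t$, CPS computes a solution $x_{t|t},\dots,x_{t|t+w-1}$ of

$$
\max\Big\{\sum_{\tau=t}^{t+w-1}f_\tau(x_\tau)\ :\ 0\le x_\tau\le\delta_\tau,\ \sum_{\tau=t}^{t+w-1}x_\tau\le\frac{w\Delta}{T}\Big\}. \tag{P2}
$$

Its decision $x_t^S$ is the average of the plans $x_{\tau|t}$ over $\max\{1,t-w+1\}\le\tau\le t$. Let $\eta^S$ be its total revenue.

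We assume *symmetric tie-breaking*: permuting the states of a window permutes the chosen solution of P2 in the same way. This is automatic for strictly concave revenues. In general, one can take the optimal solution of least Euclidean norm.

The proof in [8] uses this symmetry implicitly, and some such convention is necessary. With a single linear state, $\delta_t\ge\Delta$ and $w\ge2$, assigning each window's whole budget to its first slot consumes more than $\Delta$.

**Theorem 4.1.** *For i.i.d. states and symmetric tie-breaking, CPS satisfies $\sum_t\mathbb E[x_t^S]\le\Delta$. For every $\epsilon\in(0,1)$, it also satisfies*

$$
\mathbb E[\eta^S]\ \ge\ (1-\epsilon)\big(1-e^{-w\epsilon^2\nu_{\min}/2}\big)\,\mathbb E[\eta^*]\ \ge\ \frac{1-\epsilon}{1+\epsilon}\Big(1-\sum_{i=1}^I2e^{-w\epsilon^2\nu_i/3}\Big)\mathbb E[\eta^*].
$$

The last expression is the bound of [8]. The proof, in Appendix A, rations the budget separately for each state, so it needs no union bound.

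### 4.2 Systems with Arbitrarily Determined States

As in [8], let $T=Nw$. Round $n\in\{1,\dots,N\}$ consists of the slots $\mathcal T_n=\{(n-1)w+1,\dots,nw\}$. At its start, the controller can compute

$$
D_n=\eta^*(nw)-\eta^*((n-1)w).
$$

During the round, CPA($\pi$) plays an optimal solution of

$$
\min\Big\{\sum_{t\in\mathcal T_n}x_t\ :\ 0\le x_t\le\delta_t,\ \sum_{t\in\mathcal T_n}f_t(x_t)\ge\frac{D_n}{\pi}\Big\}. \tag{P3}
$$

Put

$$
F=1+(N-1)\big(1-\theta^{-1/(N-1)}\big),
$$

with $F=1$ when $N=1$.

**Theorem 4.2 (main theorem).** *In the model of Section 3, let $T=Nw$ and $\pi\ge cF$. On every state sequence, CPA($\pi$) is well defined, earns exactly $\eta^*/\pi$, and consumes at most $cF\Delta/\pi\le\Delta$. Hence it is feasible and $\pi$-competitive.*

The proof is in Appendix B. Its idea is to draw the offline optimum as a region of width at most $\Delta$, with price on the vertical axis. Each round adds a new piece to the region, of area $D_n$. The round's consumption is at most $c/\pi$ times the average width of its piece between price zero and its cutoff price. The pieces are disjoint, and there are only $N$ cutoffs, so these averages sum to at most $F\Delta$.

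The argument loses nothing when $c=1$. For $N\ge2$, give every slot of round $n$ the limit $\Delta$ and the revenue $q_nx$, where $q_n=m\theta^{(n-1)/(N-1)}$ and $q_0=0$. Round $n$ then consumes $(1-q_{n-1}/q_n)\Delta/\pi$, and the total is $F\Delta/\pi$.

## 5 RELATED WORK

The problem generalizes one-way trading [4]. The rule of pursuing a fixed fraction of the offline optimum is taken from CR-Pursuit [7], whose analysis bounds increments of the optimum by dual prices and uses an interchange lemma for the input sequence. Lin et al. [6] extend that analysis to rate limits and obtain the ratio $1+\ln\theta$ when all marginal revenues lie in $[m,M]$. Neither ratio depends on the number of rounds. We know of no earlier proof of Theorem 4.2 other than the argument in [8].

Several of our ingredients are known. The sum $\sum_i(1-\rho_{i-1}/\rho_i)$ over a ladder of prices is the optimal ratio for online booking found by Ball and Queyranne [1]. Bounding it by the AM–GM inequality is also the last step in [8]. The closest precedent for our picture is the valuation tracking of Ma, Simchi-Levi, and Teo [9], which stacks the values counted by the offline optimum on units of inventory.

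Lemma 1 below is a case of the layer-cake and bathtub principles [5]. Such representations are familiar in online allocation with free disposal [2, 3]. What we add is the cutoff inequality (4), which charges a whole round of concave revenues to this representation.

For Theorem 4.1, we keep the outline of [8], namely a deterministic relaxation followed by a Chernoff bound. Only the rationing step is different.

## 6 CONCLUSION

The guarantee of CPA follows from writing the offline optimum as an integral over prices and assigning one cutoff price to each round. The two factors of the ratio have separate sources. The factor $c$ comes from the chord bound (1), and the factor $F$ comes from having only $N$ cutoffs in $[m,M]$.

## APPENDICES

## A PERFORMANCE ANALYSIS FOR CPS

**Proof of Theorem 4.1.** The second inequality in the display is immediate. For the first, write $\gamma=(1-\epsilon)(1-e^{-w\epsilon^2\nu_{\min}/2})$.

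Let $x^*$ be an offline optimum, and let $J$ be a uniformly random slot, independent of the states. Set $y_i=\mathbb E[x_J^*\mid z_J=z(i)]\in[0,\delta_{z(i)}]$. The resource constraint and Jensen's inequality give

$$
\sum_i\nu_iy_i\le\frac\Delta T,\qquad \sum_i\nu_iR(y_i,z(i))\ge\frac{\mathbb E[\eta^*]}{T}.
$$

Suppose state $z(i)$ occurs $K_i$ times in a window. Give each occurrence the amount $y_i\min\{1,w\nu_i/K_i\}$. This is feasible for P2. By concavity and $R(0,z)=0$, it earns at least $\sum_i\min\{K_i,w\nu_i\}\,R(y_i,z(i))$.

The count $K_i$ is binomial with mean $w\nu_i$. The Chernoff bound $\Pr(K_i\le(1-\epsilon)w\nu_i)\le e^{-w\epsilon^2\nu_i/2}$ [10] gives $\mathbb E\min\{K_i,w\nu_i\}\ge\gamma w\nu_i$. So the expected optimal value of P2 is at least $\gamma w\,\mathbb E[\eta^*]/T$.

By symmetry, the $w$ positions of a window have equal expected allocations and equal expected revenues. Therefore every plan satisfies

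$$
\mathbb E[x_{\tau|t}]\le\frac\Delta T,\qquad \mathbb E[f_t(x_{\tau|t})]\ge\frac{\gamma\,\mathbb E[\eta^*]}{T}.
$$

Since $f_t$ is concave, both bounds pass to the average $x_t^S$. Summing over $t$ finishes the proof. $\square$

## B PERFORMANCE ANALYSIS FOR CPA

### B.1 Lemma 1

For a price $\lambda\ge0$, let $s_t(\lambda)$ be the length of $\{x\in[0,\delta_t]:f_t'(x)>\lambda\}$. By concavity, this set is empty or an interval starting at $0$. It is empty when $\lambda\ge p(t)$. Write $S_k(\lambda)=\sum_{t\le k}s_t(\lambda)$.

**Lemma 1.** *For $0\le k\le T$, we have $\displaystyle\eta^*(k)=\int_0^\infty\min\{\Delta,S_k(\lambda)\}\,d\lambda$.*

**Proof.** Measuring the area under $f_t'$ in horizontal slices gives $f_t(x)=\int_0^\infty\min\{x,s_t(\lambda)\}\,d\lambda$. So it suffices to show that an optimal solution $x$ of P1 satisfies, for every $\lambda\ge0$,

$$
\sum_{t\le k}\min\{x_t,s_t(\lambda)\}=\min\{\Delta,S_k(\lambda)\}.
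$$

If $x_t\ge s_t(\lambda)$ for all $t$, the left side equals $S_k(\lambda)$ and is at most $\Delta$, as required.

Otherwise some slot $t$ has $x_t<s_t(\lambda)$, so it has spare room and marginal revenue above $\lambda$. The budget must then be exhausted, or we could increase $x_t$. Moreover, no slot $\tau$ has $x_\tau>s_\tau(\lambda)$. Its marginal revenue would be at most $\lambda$, and moving a little resource from $\tau$ to $t$ would improve the solution. Hence the left side equals $\sum_\tau x_\tau=\Delta$ and is at most $S_k(\lambda)$. $\square$

### B.2 Proof of Theorem 4.2

Define

$$
d_n(\lambda)=\min\{\Delta,S_{nw}(\lambda)\}-\min\{\Delta,S_{(n-1)w}(\lambda)\}.
$$

Lemma 1 gives $D_n=\int_0^\infty d_n(\lambda)\,d\lambda$. The $d_n$ telescope, and $0\le d_n\le\sum_{t\in\mathcal T_n}s_t$. Therefore

$$
\sum_{n=1}^Nd_n(\lambda)\le\Delta,\qquad 0\le d_n(\lambda)\le\sum_{t\in\mathcal T_n:\ p(t)>\lambda}\delta_t. \tag{2}
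$$

**Step 1: a feasible plan for each round.** Integrating the second bound in (2) gives $0\le D_n\le\sum_{t\in\mathcal T_n}p(t)\delta_t$. We can therefore fill the slots of round $n$ with amounts $u_t\in[0,\delta_t]$, in decreasing order of base price, until

$$
\sum_{t\in\mathcal T_n}p(t)\,u_t=D_n .
$$

Let the cutoff $\rho_n\in[m,M]$ be the base price of the slot where the filling stops (the first slot filled, if $D_n=0$). Thus $u_t=\delta_t$ when $p(t)>\rho_n$, and $u_t=0$ when $p(t)<\rho_n$. Put $U_n=\sum_{t\in\mathcal T_n}u_t$.

Since $\pi\ge c$, the amounts $(c/\pi)u_t$ lie in $[0,\delta_t]$. By (1), they earn at least $D_n/\pi$. Hence P3 is feasible, and its optimal value satisfies

$$
\text{consumption of CPA}(\pi)\text{ in round }n\ \le\ \frac c\pi\,U_n. \tag{3}
$$

**Step 2: the cutoff inequality.** By (2) and the form of $u$,

$$
\int_{\rho_n}^\infty d_n(\lambda)\,d\lambda\ \le\ \sum_{t\in\mathcal T_n}\delta_t\max\{p(t)-\rho_n,0\}\ =\ \sum_{t\in\mathcal T_n}u_t\,(p(t)-\rho_n)\ =\ D_n-\rho_nU_n .
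$$

Since $D_n=\int_0^\infty d_n(\lambda)\,d\lambda$, this rearranges to

$$
U_n\ \le\ \frac1{\rho_n}\int_0^{\rho_n}d_n(\lambda)\,d\lambda. \tag{4}
$$

**Step 3: summing over rounds.** We now use only (4), $d_n\ge0$ and $\sum_nd_n\le\Delta$. None of these depends on the order of the rounds, so we may relabel the triples $(U_n,\rho_n,d_n)$ to have $\rho_1\le\dots\le\rho_N$. With $\rho_0=0$,

$$
\sum_{n=1}^NU_n\ \le\ \sum_{i=1}^N\int_{\rho_{i-1}}^{\rho_i}\sum_{n\ge i}\frac{d_n(\lambda)}{\rho_n}\,d\lambda\ \le\ \Delta\sum_{i=1}^N\frac{\rho_i-\rho_{i-1}}{\rho_i}\ =\ \Delta\Big(N-\sum_{i=2}^N\frac{\rho_{i-1}}{\rho_i}\Big).
$$

For $N\ge2$, the last $N-1$ ratios have product $\rho_1/\rho_N\ge1/\theta$. By the AM–GM inequality, their sum is at least $(N-1)\theta^{-1/(N-1)}$. Hence $\sum_nU_n\le F\Delta$, and this also holds for $N=1$. By (3), CPA($\pi$) consumes at most $cF\Delta/\pi\le\Delta$.

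Finally, the revenue constraint of P3 is tight at an optimum, since otherwise the solution could be scaled down. So CPA($\pi$) earns exactly $\sum_nD_n/\pi=\eta^*/\pi$. $\square$

## REFERENCES

[1] Michael O. Ball and Maurice Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57, 4, 950–963.

[2] Shuchi Chawla and Trung Dang. 2026. Single-sample prophet inequalities: A combinatorial to single-item reduction. arXiv:2610.03660.

[3] Nikhil R. Devanur, Zhiyi Huang, Nitish Korula, Vahab S. Mirrokni, and Qiqi Yan. 2016. Whole-page optimization and submodular welfare maximization with online bidders. *ACM Transactions on Economics and Computation* 4, 3.

[4] Ran El-Yaniv, Amos Fiat, Richard M. Karp, and Gordon Turpin. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 1, 101–139.

[5] Elliott H. Lieb and Michael Loss. 2001. *Analysis* (2nd ed.). American Mathematical Society. Sections 1.13–1.14.

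[6] Qiulin Lin, Yanfang Mo, Junyan Su, and Minghua Chen. 2022. Competitive online optimization with multiple inventories: A divide-and-conquer approach. arXiv:2202.02975.

[7] Qiulin Lin, Hanling Yi, John Pang, Minghua Chen, Adam Wierman, Michael Honig, and Yuanzhang Xiao. 2019. Competitive online optimization under inventory constraints. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 3, 1, Article 10.

[8] Yu Liu, Joshua Comden, Zhenhua Liu, and Yuanyuan Yang. 2021. Online resource provisioning for wireless data collection. *ACM Transactions on Sensor Networks* 18, 1, Article 7.

[9] Will Ma, David Simchi-Levi, and Chung-Piaw Teo. 2018. On policies for single-leg revenue management with limited demand information. arXiv:1810.10900.

[10] Michael Mitzenmacher and Eli Upfal. 2005. *Probability and Computing*. Cambridge University Press. Theorem 4.5.
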